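# A Short Proof of Consistency and Convergence Rate for Greedy Learning with Prediction-based Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

The orthogonal greedy algorithm (OGA) builds a regression estimate by adding one kernel function at a time. Xu, Lin, Fang, and Li (2016) proposed stopping it after about $\sqrt{n/\log n}$ steps. Their main results are strong consistency and an $O(\sqrt{\log n/n})$ convergence rate. We give a short, self-contained proof of both under the original conditions. Cramer's rule places the estimate in a cell described by $2k$ observations and $k$ integers, where $k$ is the number of steps. The worst predictive error in a cell is then bounded as if the cell were a single function. No symmetrization, combinatorial dimension, entropy theorem, or quoted concentration inequality is needed.

**Key words and phrases:** Greedy algorithms; Kernel methods; Nonparametric regression; Sample compression; Strong consistency

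## 1 Introduction

Greedy methods are attractive for large regression problems because they fit only a small part of the model. Let $z_i=(y_i,x_i)$, $i=1,2,\dots$, be independent copies of $Z=(Y,X)$, and let $f^*(X)=E(Y|X)$. Given $n$ observations and a kernel $K$, OGA selects $k$ of the functions $K(x_i,\cdot)$, fits them by least squares, and truncates the fit. Xu et al. (2016) introduced the prediction-based termination rule (PTR), which takes $k$ of order $\sqrt{n/\log n}$. Their Theorems 1 and 2 give its strong consistency and its convergence rate.

The main difficulty is to pass from training error to predictive error. The selected functions depend on the sample, and the least squares coefficients have no a priori bound. Two fits that nearly agree on the sample may therefore be far apart elsewhere.

Existing analyses rely on empirical process theory for this step. For a fixed dictionary, Barron et al. (2008) used the uniform deviation inequality of Lee, Bartlett, and Williamson (1996) together with covering number estimates. Xu et al. (2016) combined a ratio inequality of Zhou and Jetter (2006), an entropy theorem of Mendelson and Vershynin (2003), a pseudo-dimension bound, and Bernstein's inequality. The work closest to ours in method is Hussain and Shawe-Taylor (2008), who treated the selected kernel centers as a compression set and then applied a Vapnik–Chervonenkis bound within the selected space.

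Other approaches concern different estimators. Mourtada, Vaškevičius, and Zhivotovskiy (2021) gave a leave-one-out analysis of truncated least squares on a fixed linear space. Berná, Falcó, and Mondéjar (2026) constrained the coefficients in the greedy refit. Attias et al. (2024) constructed approximate compression schemes for linear regression. Such a scheme controls the risk of a reconstructed function, which need not be close to the original fit outside the sample.

In this paper, we let a few observations describe a whole cell of functions containing the fit. Once those observations are fixed, the largest predictive error in the cell is nonrandom, so the supremum defining it can be taken outside the expectation. It does not matter how much the members of the cell differ away from the sample. They need only be close on the sample, and Cramer's rule arranges this. The empirical process results above are thereby replaced by Markov's inequality and the bound $e^u\le 1+u+u^2$ for $|u|\le1$.

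Several ingredients are known. Conditioning on a few observations and summing over their indices is the sample compression argument of Littlestone and Warmuth (1986). Lemma 1 and its proof come from Barron et al. (2008, Theorem 2.3), who built on DeVore and Temlyakov (1996). Lemma 2 is Auerbach's determinant argument, in the barycentric spanner form of Awerbuch and Kleinberg (2008). Bounding the second moment of the excess loss by its mean is standard; see Lee, Bartlett, and Williamson (1996). Our contribution is the cell argument of Lemma 3 and the short proof that results.

Section 2 describes the algorithm and states the results, and Section 3 contains some final comments. The Appendix gives all proofs, including those of the two known lemmas.

## 2 Analysis of the OGA-based Learning

### 2.1 The OGA Framework

We work in the setting of Xu et al. (2016). Thus $|Y|\le M$ for some $M>0$, the covariate $X$ takes values in a compact set $\mathcal X\subset\mathbb R^p$ with distribution $\rho_X$, and $K$ is continuous, symmetric, and nonnegative definite. In particular, $|f^*|\le M$. Let $\|\cdot\|_{\rho_X}$ be the norm of $L^2(\rho_X)$, and put

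$$\langle f,g\rangle_n=\frac1n\sum_{i=1}^n f(x_i)g(x_i),\qquad \|f\|_n^2=\langle f,f\rangle_n .$$

The same notation applies to vectors such as $\mathbf y=(y_1,\dots,y_n)^T$, with functions identified with their vectors of sample values. The normalized dictionary is

$$D_z^*=\{K(x_i,\cdot)/\|K(x_i,\cdot)\|_n:\ 1\le i\le n\}.$$

If a denominator vanishes, then $K(x_i,x_i)=0$, so $K(x_i,\cdot)\equiv0$, and we take that element to be zero. For $h\in\operatorname{span}\{D_z^*\}$, let $\|h\|_{l_1}$ be the infimum of $\sum_g|\theta_g|$ over all representations $h=\sum_{g\in D_z^*}\theta_g g$. Truncation is denoted by $T_Mf=\max\{-M,\min\{f,M\}\}$.

**Algorithm 1 (OGA).** Start from $f_0=0$ and $\mathbf r_0=\mathbf y$. For $k=1,2,\dots$:

- **a.** Choose $g_k\in D_z^*$ maximizing $|\langle \mathbf r_{k-1},g\rangle_n|$.
- **b.** Choose $f_k\in\operatorname{span}\{g_1,\dots,g_k\}$ minimizing $\|\mathbf y-f\|_n$.
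- **c.** Set $\mathbf r_k=\mathbf y-f_k$.

The $k$-step output is $\hat f_k=T_Mf_k$. Ties are broken by any measurable rule.

### 2.2 Termination and the Error Bound

Define the excess loss by $\ell_f(y,x)=\{y-f(x)\}^2-\{y-f^*(x)\}^2$. The generalization error and its empirical counterpart are

$$\mathcal L(f)=E_Z[\ell_f(Z)]=\|f-f^*\|_{\rho_X}^2,\qquad \mathcal L_n(f)=\frac1n\sum_{i=1}^n\ell_f(z_i).$$

**Proposition 1.** *Let $n\ge2$ and $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $k\ge1$ and all $h\in\operatorname{span}\{D_z^*\}$,*

$$\mathcal L(\hat f_k)\le 2\mathcal L_n(h)+\frac{8\|h\|_{l_1}^2}{k}+64M^2\,\frac{4k\log(2n)+\log(1/\delta)}{n}. \tag{1}$$

Because (1) holds simultaneously, both $k$ and $h$ may be chosen after seeing the data.

PTR stops at $k^*=T\sqrt{n/\log n}$, rounded to an integer, where $T>0$ is a constant. More generally, we allow any integer $k^*$, possibly sample dependent, such that

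$$T_1\sqrt{n/\log n}\le k^*\le T_2\sqrt{n/\log n}\qquad (n\ge n_0) \tag{2}$$

for constants $T_1,T_2>0$ and $n_0\ge2$. This includes tuning $T$ over a fixed finite set.

Since $\ell_h=(h-f^*)^2-2(y-f^*)(h-f^*)$, we have $\mathcal L_n(h)\le\|h-f^*\|_n^2+4M\|h-f^*\|_n$. Take $\delta=n^{-2}$ in (1). For $n\ge n_0$, with probability at least $1-n^{-2}$, every $h\in\operatorname{span}\{D_z^*\}$ then satisfies

$$\mathcal L(\hat f_{k^*})\le 2\|h-f^*\|_n^2+8M\|h-f^*\|_n+C\,(1+\|h\|_{l_1}^2)\sqrt{\frac{\log n}{n}}, \tag{3}$$

where $C=\max\{8/T_1,\,640M^2T_2\}$. Each of the two theorems follows from a choice of $h$ in (3).

### 2.3 Consistency of PTR

The conditions of Xu et al. (2016) for consistency are the following.

- **C1** The support of $\rho_X$ is $\mathcal X$.
- **C2** Every continuous function on $\mathcal X$ is a limit in $\|\cdot\|_{\rho_X}$ of elements of the reproducing kernel Hilbert space $\mathcal H_K=\overline{\operatorname{span}}\{K(u,\cdot):u\in\mathcal X\}$.

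**Theorem 1** (Xu et al. (2016), Theorem 1). *If C1 and C2 hold and $k^*$ satisfies (2), then*

$$P\Big\{\lim_{n\to\infty}\mathcal L(\hat f_{k^*})=0\Big\}=1 .$$

Since $0\le\mathcal L(\hat f_{k^*})\le4M^2$, bounded convergence gives the following consequence.

**Corollary 1.** *With the same assumptions, $E[\mathcal L(\hat f_{k^*})]\to0$.*

### 2.4 Convergence Rate

A rate requires a quantitative approximation condition.

- **C3** There are constants $B,r>0$ such that, for each sufficiently large $n$, almost surely some $h'\in\operatorname{span}\{D_z^*\}$ satisfies $\|h'\|_{l_1}\le B$ and $\|f^*-h'\|_\infty\le Bn^{-r}$.

**Theorem 2** (Xu et al. (2016), Theorem 2). *If C3 holds with $r\ge1/2$ and $k^*$ satisfies (2), then*

$$E[\mathcal L(\hat f_{k^*})]=O\big(\sqrt{\log n/n}\big).$$

The original statement has $r>1/2$. The endpoint needs no additional work.

**Remark 1.** The intermediate bound of Xu et al. (2016, Proposition 1) uses $\|h-f^*\|_{\rho_X}^2$ in place of $\mathcal L_n(h)$, and its proof treats $h$ as fixed. For a fixed bounded $h$, with $\|h\|_{l_1}=\infty$ outside $\operatorname{span}\{D_z^*\}$, that form also follows from (1). Put $\xi=(3M+\|h\|_\infty)^2$. Then $|\ell_h|\le\xi$ and $E\ell_h^2\le\xi\mathcal L(h)$, so $Ee^{\ell_h/\xi}\le e^{2\mathcal L(h)/\xi}$. By Markov's inequality,

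$$\mathcal L_n(h)\le2\|h-f^*\|_{\rho_X}^2+\xi\log(2/\delta)/n$$

with probability at least $1-\delta/2$. It remains to insert this in (1), applied with $\delta/2$. We neither need nor assert that form for sample dependent $h$.

## 3 Concluding Remarks

Both properties of PTR have been reduced to the single inequality (1). Its probabilistic part, Lemma 3, uses only two facts about the fit: it combines $k$ kernel functions centered at observations, and its empirical norm is at most $M$. The lemma therefore applies to truncated least squares after any method of selecting the centers.

The argument also accounts explicitly for the randomness of the dictionary. The original proof applies inequalities for a fixed class and a fixed function to a space and a comparison function that depend on the sample. Those steps call for further justification, and they do not occur here.

## References

1. Attias I, Hanneke S, Kontorovich A, Sadigurschi M. Agnostic sample compression schemes for regression. International Conference on Machine Learning. 2024. arXiv:1810.01864.
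2. Awerbuch B, Kleinberg R. Online linear optimization and adaptive routing. Journal of Computer and System Sciences. 2008; 74:97–114.
3. Barron A, Cohen A, Dahmen W, DeVore R. Approximation and learning by greedy algorithms. The Annals of Statistics. 2008; 36:64–94.
4. Berná P, Falcó A, Mondéjar D. Resolution-consistent greedy neural approximation on infinite-dimensional spaces. 2026. arXiv:2608.20812.
5. DeVore R, Temlyakov V. Some remarks on greedy algorithms. Advances in Computational Mathematics. 1996; 5:173–187.
6. Hussain Z, Shawe-Taylor J. Theory of matching pursuit. Advances in Neural Information Processing Systems 21. 2008.
7. Lee WS, Bartlett P, Williamson R. Efficient agnostic learning of neural networks with bounded fan-in. IEEE Transactions on Information Theory. 1996; 42:2118–2132.
8. Littlestone N, Warmuth M. Relating data compression and learnability. Technical report, University of California, Santa Cruz. 1986.
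9. Mendelson S, Vershynin R. Entropy and the combinatorial dimension. Inventiones Mathematicae. 2003; 152:37–55.
10. Mourtada J, Vaškevičius T, Zhivotovskiy N. Distribution-free robust linear regression. 2021. arXiv:2102.12919.
11. Xu C, Lin S, Fang J, Li R. Prediction-based termination rule for greedy learning with massive data. Statistica Sinica. 2016; 26:841–860.
12. Zhou D, Jetter K. Approximation with polynomial kernels and SVM classifiers. Advances in Computational Mathematics. 2006; 25:323–344.

## Appendix: Proofs of the Theoretical Results

We begin with two deterministic lemmas.

### Lemma 1

*For all $k\ge1$ and $h\in\operatorname{span}\{D_z^*\}$,*

$$\mathcal L_n(f_k)\le\mathcal L_n(h)+4\|h\|_{l_1}^2/k .$$

**Proof.** Put $b=\|h\|_{l_1}$, $\gamma_j=|\langle\mathbf r_j,g_{j+1}\rangle_n|$, and

$$e_j=\mathcal L_n(f_j)-\mathcal L_n(h)=\|\mathbf r_j\|_n^2-\|\mathbf y-h\|_n^2 .$$

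Comparing $f_{j+1}$ with $f_j+\langle\mathbf r_j,g_{j+1}\rangle_n\,g_{j+1}$ gives $e_j-e_{j+1}\ge\gamma_j^2$. Since $\mathbf r_j$ is orthogonal to $f_j$,

$$\|\mathbf r_j\|_n^2=\langle\mathbf r_j,h\rangle_n+\langle\mathbf r_j,\mathbf y-h\rangle_n\le b\gamma_j+\tfrac12\|\mathbf r_j\|_n^2+\tfrac12\|\mathbf y-h\|_n^2,$$

so $e_j\le2b\gamma_j$. We may assume $e_k>0$. Then $e_0\ge\dots\ge e_k>0$ and $b>0$, and

$$\frac1{e_{j+1}}-\frac1{e_j}\ge\frac{\gamma_j^2}{e_j^2}\ge\frac1{4b^2}\qquad(0\le j<k).$$

Summing over $j$ gives $e_k\le4b^2/k$. ∎

### Lemma 2

*Let $V$ be a linear space of functions of dimension at most $k$. For any points $x_1,\dots,x_n$, there are indices $j_1,\dots,j_k$, not necessarily distinct, such that*

$$\max_{i\le n}|v(x_i)|\le k\max_{s\le k}|v(x_{j_s})|\qquad\text{for all }v\in V .$$

**Proof.** The functionals $\phi_i:v\mapsto v(x_i)$ span a space of dimension $m\le k$. The case $m=0$ is trivial. Otherwise, fix coordinates in that space and choose $\phi_{j_1},\dots,\phi_{j_m}$ with the largest absolute determinant. By Cramer's rule, every $\phi_i$ is a linear combination of these with coefficients in $[-1,1]$. Repeat an index if $m<k$. ∎

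The next lemma is the main step.

### Lemma 3

*Let $n\ge2$ and $0<\delta<1$. With probability at least $1-\delta$, for every $k\ge1$ and every linear combination $v$ of $k$ of the functions $K(x_1,\cdot),\dots,K(x_n,\cdot)$ (repetitions allowed) with $\|v\|_n\le M$,*

$$\mathcal L(T_Mv)\le2\mathcal L_n(T_Mv)+64M^2\,\frac{4k\log(2n)+\log(1/\delta)}{n}. \tag{4}$$

**Proof.** Dividing $Y$ and $v$ by $M$, we may take $M=1$. Write $\bar v$ for the truncation of $v$ to $[-1,1]$.

*Step 1: One function.* Fix $f$ with $|f|\le1$. Then $|\ell_f|\le4$, and the identity $\ell_f=(f-f^*)(f+f^*-2y)$ gives $E\ell_f^2\le16\mathcal L(f)$. From $e^u\le1+u+u^2$ for $|u|\le1$, we get

$$Ee^{-\ell_f/32}\le1-\frac{\mathcal L(f)}{32}+\frac{\mathcal L(f)}{64}\le e^{-\mathcal L(f)/64}.$$

Hence $W_f=\exp[\{\mathcal L(f)-2\ell_f\}/64]$ satisfies

$$E[W_f(Z)]\le1,\qquad W_f\le e^{3/16}. \tag{5}$$

*Step 2: One cell.* A *label of length $k$* is a list of integers $c=(i_s,j_s,a_s)_{s=1}^k$ with $1\le i_s,j_s\le n$ and $|a_s|\le n^2$. Labels are nonrandom, and at most $(3n^4)^k$ of them have length $k$. The *cell* of $c$ is

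$$\mathcal V_c=\Big\{w\in\operatorname{span}\{K(x_{i_1},\cdot),\dots,K(x_{i_k},\cdot)\}:\ |n\,w(x_{j_s})-a_s|<1\text{ for all }s\le k\Big\}.$$

Put $U_c=0$ if the cell is empty. Otherwise, put

$$A_c=\sup_{w\in\mathcal V_c}\mathcal L(\bar w),\qquad B_c=\sup_{w\in\mathcal V_c}\mathcal L_n(\bar w),\qquad U_c=e^{n(A_c-2B_c)/64}.$$

These quantities are measurable: the constraints are open and both errors are continuous in the coefficients of $w$, so rational coefficients suffice in the suprema.

Condition on the at most $2k$ observations indexed by the $i_s$ and $j_s$, and write $E'$ for the expectation over the others. The cell and $A_c$ are now nonrandom. If the cell is nonempty, then

$$E'U_c=\sup_{w\in\mathcal V_c}E'e^{n\{\mathcal L(\bar w)-2B_c\}/64}\le\sup_{w\in\mathcal V_c}E'\prod_{i=1}^nW_{\bar w}(z_i)\le e^{3k/8}. \tag{6}$$

The equality holds because $e^{n\mathcal L(\bar w)/64}$ is a constant factor under $E'$. The first inequality uses $B_c\ge\mathcal L_n(\bar w)$. The second uses (5): each conditioned factor is at most $e^{3/16}$, and the other factors are independent with means at most one. Therefore $EU_c\le e^{3k/8}$.

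*Step 3: All cells.* Suppose that $v\in V=\operatorname{span}\{K(x_{i_1},\cdot),\dots,K(x_{i_k},\cdot)\}$ has $\|v\|_n\le1$ and violates (4). Take $j_1,\dots,j_k$ from Lemma 2 applied to $V$, and set $a_s=\lfloor n\,v(x_{j_s})\rfloor$. Since $|v(x_i)|\le\sqrt n$ for every $i$, this defines a label $c$, and $v\in\mathcal V_c$.

Any $w\in\mathcal V_c$ is within $2/n$ of $v$ at each $x_{j_s}$. By Lemma 2, it is within $2k/n$ of $v$ at every sample point. For $|y|\le1$, the map $t\mapsto(y-\bar t)^2$ is $4$-Lipschitz. Consequently,

$$B_c\le\mathcal L_n(\bar v)+8k/n,\qquad A_c\ge\mathcal L(\bar v),$$

and the violation of (4) forces $U_c>e^{-k/4}(2n)^{4k}/\delta$. By Markov's inequality and (6), the probability that this happens for some label is at most

$$\sum_{k\ge1}(3n^4)^k\,\frac{e^{3k/8}\,e^{k/4}\,\delta}{(2n)^{4k}}=\delta\sum_{k\ge1}\Big(\frac{3e^{5/8}}{16}\Big)^k\le\delta\sum_{k\ge1}\Big(\frac38\Big)^k<\delta .\qquad∎$$

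### Proof of Proposition 1

On the sample, $f_k$ is an orthogonal projection of $\mathbf y$. Thus $\|f_k\|_n\le\|\mathbf y\|_n\le M$, and Lemma 3 applies to $v=f_k$ for all $k$. Since $|y_i|\le M$, truncation does not increase the training error. Lemma 1 therefore gives

$$\mathcal L_n(\hat f_k)\le\mathcal L_n(f_k)\le\mathcal L_n(h)+4\|h\|_{l_1}^2/k .$$

Substituting this in (4) proves (1). ∎

### Proof of Theorem 1

Fix $\varepsilon>0$. Continuous functions are dense in $L^2(\rho_X)$. Convergence in $\mathcal H_K$ implies uniform convergence, because $K$ is bounded on $\mathcal X\times\mathcal X$. Hence C2 provides a nonrandom function

$$g=\sum_{s=1}^m\theta_sK(u_s,\cdot),\qquad u_s\in\mathcal X,\qquad\|g-f^*\|_{\rho_X}<\varepsilon .$$

Let $u_{s,n}$ be a point among $x_1,\dots,x_n$ nearest to $u_s$, and set $h_n=\sum_s\theta_sK(u_{s,n},\cdot)$. Then $h_n\in\operatorname{span}\{D_z^*\}$, and for every $n$,

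$$\|h_n\|_{l_1}\le\max_{\mathcal X\times\mathcal X}|K|\,\sum_{s=1}^m|\theta_s| .$$

By C1, every neighborhood of $u_s$ has positive probability, so $u_{s,n}\to u_s$ almost surely. Uniform continuity of $K$ on $\mathcal X\times\mathcal X$ then gives $\|h_n-g\|_\infty\to0$. The strong law of large numbers, applied to the fixed function $(g-f^*)^2$, now yields

$$\|h_n-f^*\|_n\to\|g-f^*\|_{\rho_X}<\varepsilon\qquad\text{almost surely}.$$

By the Borel–Cantelli lemma, almost surely (3) holds for all large $n$ and all $h\in\operatorname{span}\{D_z^*\}$. Taking $h=h_n$, we obtain

$$\limsup_{n\to\infty}\mathcal L(\hat f_{k^*})\le2\varepsilon^2+8M\varepsilon\qquad\text{almost surely}.$$

Letting $\varepsilon\to0$ along a sequence completes the proof. ∎

### Proof of Theorem 2

Take $h=h'$ in (3). By C3, $\|h'\|_{l_1}\le B$ and $\|h'-f^*\|_n\le Bn^{-1/2}$. The event on which (3) fails has probability at most $n^{-2}$, and $\mathcal L(\hat f_{k^*})\le4M^2$ always. For all large $n$, therefore,

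$$E[\mathcal L(\hat f_{k^*})]\le\frac{2B^2}{n}+\frac{8MB}{\sqrt n}+C(1+B^2)\sqrt{\frac{\log n}{n}}+\frac{4M^2}{n^2}=O\Big(\sqrt{\frac{\log n}{n}}\Big).\qquad∎$$
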